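# TOWERS OF EXPONENTIALS IN THE VANISHING DISCOUNT LIMIT FOR A PORTFOLIO WITH TRANSACTION COSTS AND LOGARITHMIC UTILITY

Claude

*Autonomous unpublished manuscript*

We prove lower bounds for the approximation of the long-only growth-optimal investment problem by discounted problems. We construct one infinite sequence of log-normal stocks, with bounded drifts and with variances $1,4,9,\dots$, that has the following property for every proportional cost $\nu\in(0,1]$. In the market formed by the first $n$ stocks, with $n$ large, the last stock strictly raises the optimal growth rate. Yet it is never bought in the discounted problem until the reciprocal of the discount rate exceeds a tower of exponentials of height $n-O_\nu(1)$. Until then, the discounted and ergodic marginal prices differ by at least half the spread at some position. The height is sharp up to an additive constant. The result follows from a theorem on markets with small nonnegative risk premia and weak nonpositive correlations, in which the number of exponentials is governed by a distance in the correlation graph.

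KEY WORDS: singular ergodic stochastic control, vanishing discount, transaction costs, shadow price, free boundary, lower bound

## 1. INTRODUCTION

An investor divides her wealth among a bank account and $n$ stocks with log-normal prices. She may neither borrow nor sell short, she pays a proportional cost $\nu$ on a round trip, and she maximizes the long-run growth rate of her wealth. Akian, Sulem, and Taksar (2001), cited below as AST, obtain this problem as the limit of discounted problems when the discount rate $\delta$ tends to zero. They characterize the limit by a variational inequality and compute its transaction regions on a grid. We ask how small the discount rate and the mesh must be before these approximations reveal which stocks should be bought.

For one stock the answer is known. The ergodic problem was solved by Taksar, Klass, and Assaf (1988). Formula (9.17) of AST shows that, as the Merton proportion $y^*$ decreases to zero, the buying boundary $\underline y$ satisfies $\log(1/\underline y)\sim\log(1+\nu)/(2y^*)$. For finite horizons, Liu and Loewenstein (2002) and Dai and Yi (2009) show that a stock is not bought unless enough time remains for its excess return to cover the spread. Thus one exponential appears in space and none in time. These are the closest earlier results known to us.

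For several stocks, the transaction regions are studied by Chen and Dai (2013) and, for small costs, by Possamaï, Soner, and Touzi (2015). Chen and Qian (2026) prove second-order regularity in related models. Jeon, Kim, and Oh (2026a) treat two stocks with power utility and prove that finite horizon policies and marginal prices converge to the stationary ones. These regularity and convergence results assume that the no-transaction region stays away from zero holdings. They do not address the scales at which an additional stock enters the portfolio.

We show that these scales can be nonelementary in $n$, that is, smaller than the reciprocal of any fixed iterate of the exponential. The mechanism is as follows. A stock with no risk premium is worth holding if it hedges another stock. If the second stock typically has weight $\ell$, the hedge earns a return of order $\ell$ and needs a time of order $\nu/\ell$ to pay for the spread. The price moves by a factor exponential in this time, so the first stock is bought only at a weight of about $\exp(-\nu/\ell)$. It can in turn be hedged by a third stock. Without costs, each link in this chain multiplies the weights by a moderate factor. With costs, each link adds an exponential.

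The results are stated in Section 2. The proofs must deal with the exact optimal policy, since the error of an explicit approximation would exceed the effect to be measured. We derive an Itô formula along optimal policies that requires no regularity of the free boundaries (Sections 3 and 4). We then bound the marginal prices from above (Section 5) and show that the hedging demand never dies out (Section 6). Section 7 completes the proof.

Treating marginal values as martingales is the idea behind shadow prices (Cvitanić and Karatzas 1996; Kallsen and Muhle-Karbe 2010). Estimating them through a stopping time goes back to the link between singular control and optimal stopping (Karatzas and Shreve 1984).

## 2. FORMULATION OF THE PROBLEM AND MAIN RESULTS

### 2.1. The Model

We use the model of AST with zero interest rate, no commission on sales, and a commission $\nu\in(0,1]$ on purchases. Let $w$ be an $n$-dimensional Brownian motion with positive definite covariance matrix $a$, and let $(\mathcal F_t)$ be its augmented filtration. The holdings satisfy

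$$
dS_0=\sum_{i=1}^n\big(d\mathcal M_i-(1+\nu)\,d\mathcal L_i\big),\qquad dS_i=S_i(\alpha_i\,dt+dw_i)+d\mathcal L_i-d\mathcal M_i,
$$

with $S(0^-)=x\in\mathbb R^{n+1}_+\setminus\{0\}$. The cumulative purchases $\mathcal L_i$ and sales $\mathcal M_i$ are adapted, nondecreasing, and càdlàg, and they must keep all holdings nonnegative.

We write $\rho(x)=\sum_{i=0}^nx_i$ and $W=\rho(S)$. The price of asset $i$ is $P_i$, with $P_0=1$, and $\varphi_i=S_i/P_i$ is the number of shares held. The coordinate vectors are $e_0,\dots,e_n$. Set

$$
\pi=\sup\liminf_{T\to\infty}T^{-1}E\log W(T),\qquad V^\delta(x)=\sup E\int_0^\infty\delta e^{-\delta t}\log W(t)\,dt .
$$

We use the following results of AST.

- **(F1)** $V^\delta$ is concave, nondecreasing, and continuous, and it is not increased by a transaction. It satisfies $V^\delta(sx)=V^\delta(x)+\log s$ and the dynamic programming principle (Sections 4 and 5, and (6.17)).
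- **(F2)** $V^\delta-\log\rho$ is the unique bounded continuous viscosity solution of the discounted variational inequality, for which comparison holds (Theorems 6.4 and 6.7). In particular, $V^\delta$ is unchanged if further Brownian motions are added to the filtration.
- **(F3)** As $\delta\to0$, $\delta V^\delta\to\pi$ uniformly on $\{\rho=1\}$. Every sequence $\delta\to0$ has a subsequence along which $V^\delta-V^\delta(e_0)$ converges uniformly to a function $V$, and $V-\log\rho$ solves the ergodic variational inequality (Proposition 7.1 and Corollary 7.3).

We call any such limit $V$ a *potential function*.

A position $x$ can be sold for $\rho(x)$ and bought for at most $(1+\nu)\rho(x)$. Hence

$$
\log\rho\le V^\delta-V^\delta(e_0)\le\log\rho+\log(1+\nu), \tag{2.1}
$$

and the same bounds hold for $V$. It follows that $V-\log\rho+\pi/\delta$ is a supersolution of the discounted inequality, and that it becomes a subsolution when $\log(1+\nu)$ is subtracted. By comparison,

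$$
\pi-\delta\nu\le\delta V^\delta(e_0)\le\pi . \tag{2.2}
$$

Three objects describe the role of a stock $j$. The first is its *gain* $\pi-\pi^{(j)}$, where $\pi^{(j)}$ is the optimal growth rate when stock $j$ is deleted. The second is its *marginal price*

$$
R_j^\delta(x)=\frac{\partial_jV^\delta(x)}{\partial_0V^\delta(x)}\in[1,1+\nu],\qquad x_0x_j>0 .
$$

The derivatives exist by Lemma 3.1 below, and $R^V_j$ is defined in the same way from $V$. The third is its *buying region*, together with the width of that region. With $\xi_j=(1+\nu)e_0-e_j$, these are

$$
\mathsf B_j(V)=\{x:\ x_j>0,\ V(x+x_j\xi_j)=V(x)\},\qquad b_j(V)=\sup_{x\in\mathsf B_j(V)}\frac{x_j}{\rho(x)} .
$$

The function $s\mapsto V(x+s\xi_j)$ is concave and nondecreasing on $[0,x_j]$. Therefore, when $x_0x_j>0$, we have $x\in\mathsf B_j(V)$ if and only if $R^V_j(x)=1+\nu$, which is the condition (7.8) of AST. The same equivalence holds for $V^\delta$.

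### 2.2. Hedging Networks

Let $\theta_{il}=\theta_{li}\ge0$, $0\le i,l\le n$, be the edge weights of a connected graph, with $\theta_{ii}=0$. Vertex $0$ stands for the bank. The *depth* $k(i)$ is the number of edges in a shortest path from $0$ to $i$. Given variances $d_1,\dots,d_n$, define a market by

$$
\alpha_i=\theta_{i0},\qquad a_{ii}=d_i,\qquad a_{il}=-\theta_{il}\quad(i\ne l). \tag{2.3}
$$

Only stocks of depth one carry a risk premium. We assume

$$
\sum_{l=0}^n\theta_{il}\le\varepsilon\ \text{ and }\ d_i\ge1\ \ (i\ge1),\qquad \sum_{i=1}^n\frac1{d_i}\le2,\qquad d_i\le4d_l\ \text{ for adjacent stocks } i,l. \tag{2.4}
$$

Let $\theta_*$ be the smallest positive weight, and set

$$
d^*=\max\{d_i:k(i)=1\},\qquad \underline d_m=\min\{d_i:k(i)\ge m\}.
$$

We write $\exp_l$ for the $l$-fold iterate of the exponential, and $\operatorname{tow}(l)=\exp_l(1)$.

**THEOREM 2.1.** *There are absolute constants $\varepsilon>0$ and $C_0$ with the following property. Assume (2.3), (2.4), and $0<\nu\le1$. Let $j$ be a stock of depth $k\ge2$, and let $1\le m<k$ satisfy $\nu\underline d_m\ge8$. Put*

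$$
A=\exp_{k-m}(\nu\underline d_m/4),\qquad B=\exp_{k-1}(C_0d^*/\theta_*).
$$

*(a) If $\delta\ge3/(\nu A)$, then $R_j^\delta\le1+\nu/2$ wherever it is defined, and no optimal policy of the discounted problem ever increases the number of shares of stock $j$. If $\delta\le1/B$, every optimal policy starting from $e_0$ acquires stock $j$ with positive probability.*

*(b) Every potential function $V$ satisfies*

$$
e^{-B}\le b_j(V)\le e^{-A}.
$$

*Moreover, there is a position $x$ such that $R^V_j(x)-R_j^\delta(x)\ge\nu/2$ for all $\delta\ge3/(\nu A)$.*

*(c) The gain satisfies $e^{-B}\le\pi-\pi^{(j)}\le3/A$.*

The proof is given in Section 7. The first consequence concerns a sequence of stocks that depends on neither $n$ nor $\nu$.

**COROLLARY 2.2.** *Let $\alpha=(\varepsilon/2,0,\dots,0)$, and let $a$ be tridiagonal with $a_{ii}=i^2$ and $a_{i,i+1}=-\varepsilon/2$. For every $\nu\in(0,1]$ there is an integer $c$ such that, for all $n>c$ and every potential function $V$,*

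$$
\frac1{\operatorname{tow}(n+c)}\ \le\ \pi-\pi^{(n)},\ \ b_n(V)\ \le\ \frac1{\operatorname{tow}(n-c)} .
$$

*If $\delta\ge1/\operatorname{tow}(n-c)$, stock $n$ is never acquired and $\sup|R^\delta_n-R^V_n|\ge\nu/2$. If $\delta\le1/\operatorname{tow}(n+c)$, it is acquired from $e_0$ with positive probability.*

*Proof.* Apply the theorem to the path $0,1,\dots,n$, with $j=k=n$ and $m=\lceil(8/\nu)^{1/2}\rceil$. □

In a fixed dimension, the number of exponentials can be identified exactly.

**COROLLARY 2.3.** *Fix $\nu\in(0,1]$, a connected graph with arbitrary nonnegative weights $\theta$, and a stock $j$ of depth $k\ge2$. Consider the market with $a_{ii}=1$, $a_{il}=-s\theta_{il}$, and $\alpha_i=s\theta_{i0}$. There are $c,C>0$ such that the following holds for all small $s>0$. Stock $j$ is never acquired if $\delta\ge1/\exp_{k-1}(c/s)$, and it is acquired from $e_0$ with positive probability if $\delta\le1/\exp_{k-1}(C/s)$. For every potential function,*

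$$
1/\exp_k(C/s)\le b_j(V)\le1/\exp_k(c/s).
$$

*Proof.* Multiplying $a$, $\alpha$, and $\delta$ by $D=\varepsilon/(s\max_{i\ge1}\sum_l\theta_{il})$ is a change of time unit. The new weights do not depend on $s$, and $d_i=D$. The theorem applies with $m=1$ once $D\ge\max(n,8/\nu)$. □

**REMARK 2.4.** Nothing similar occurs without costs. The Merton portfolio $y^*=a^{-1}\alpha$ is positive, and by (4.6) below it lies inside the simplex. It is optimal for every $\delta$. From $d_iy_i^*=\alpha_i+\sum_{l\ge1}\theta_{il}y_l^*$, the weight $y_j^*$ is at least the product of the numbers $\theta_*/d_i$ along a shortest path. The frictionless gain is at least $(y_j^*)^2/4$. This is $\exp(-O(n\log n))$ in Corollary 2.2, and at least a constant times $s^{2k}$ in Corollary 2.3.

**REMARK 2.5.** By (2.2), the growth rate itself is approximated at rate $\delta$. The lower bounds concern the policy and the marginal prices. For example, a grid on which all positive values of $x_j/\rho(x)$ exceed $e^{-A}$ has no node in the nonempty region $\mathsf B_j(V)$. We have not optimized the constants. In the setting of Corollary 2.3, part (c) leaves open whether the gain has $k-1$ or $k$ exponentials.

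## 3. TWO CONVEXITY PROPERTIES OF THE VALUE FUNCTION

Fix $\delta>0$. Write $U=V^\delta$, $U_i=\partial_iU$, $R_i=R_i^\delta$, and $G=\exp(U-U(e_0))$. By (2.1), $\rho\le G\le2\rho$.

A *price vector* at $x$ is a supergradient $\zeta$ of $U$ at $x$ such that $\zeta\cdot x=1$ and $\zeta_0\le\zeta_i\le(1+\nu)\zeta_0$. These conditions imply

$$
\frac1{2\rho(x)}\le\zeta_0\le\frac1{\rho(x)},\qquad \zeta_0\le\zeta_i\le\frac2{\rho(x)}. \tag{3.1}
$$

By (F1), every supergradient at an interior point is a price vector. Taking limits gives price vectors at boundary points. In particular, $U$ is locally Lipschitz.

The supergradient inequality at the point $x'/(\zeta\cdot x')$ gives

$$
U(x')\le U(x)+\log(\zeta\cdot x'). \tag{3.2}
$$

Thus $G$ is an infimum of linear functions, and so it is concave and superadditive. We also obtain from (3.2) the following fact about jumps.

**(J)** If a transaction leads from $x$ to $x'$ and $U(x')=U(x)$, then every price vector $\zeta$ at $x$ is a price vector at $x'$. It satisfies $\zeta_i=(1+\nu)\zeta_0$ for each stock bought and $\zeta_i=\zeta_0$ for each stock sold.

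Indeed, a transaction gives $\zeta\cdot x'\le1$, and (3.2) forces equality.

In logarithmic coordinates $U$ is convex. We write $xe^z=(x_ie^{z_i})_{0\le i\le n}$.

**LEMMA 3.1.** *For every $x\ne0$, the function $F_x(z)=U(xe^z)$ is convex on $\mathbb R^{n+1}$ and has a $1$-Lipschitz gradient. The vector $p(x)=\nabla F_x(0)$ equals $(x_i\zeta_i)_i$ for every price vector $\zeta$ at $x$. It is locally Hölder continuous with exponent $1/2$ on $\mathbb R_+^{n+1}\setminus\{0\}$. In particular, $U_i$ exists and is continuous on $\{x_i>0\}$. The same holds for every potential function.*

*Proof.* Let $x$ be interior. By mixing with the policy that never trades, we may restrict the supremum defining $U(x)$ to policies whose holdings are pathwise bounded away from zero on bounded intervals. For such a policy, solve

$$
S_i(t^-)\,dq_i=(q_0(t)-q_i(t))\,d\mathcal L_i\quad(i\ge1),\qquad S_0(t^-)\,dq_0=\sum_{i\ge1}(q_i(t)-q_0(t))\,d\mathcal M_i,
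$$

with $q(0^-)=e^z$. This is a linear Stieltjes system $dq=d\Gamma\,q$ in which $d\Gamma$ has nonnegative off-diagonal entries and zero row sums. Hence $q(t)=\Pi(t)e^z$ for an adapted stochastic matrix $\Pi(t)$. A jump contributes the stochastic factor $(I-\Delta\Gamma)^{-1}$.

Integration by parts shows that $(q_iS_i)_i$ is an admissible position process starting from $xe^z$, with purchases $q_0\,d\mathcal L_i$ and sales $q_i\,d\mathcal M_i$. Its wealth is $W^z=\sum_{i,l}S_i\Pi_{il}e^{z_l}$. By the Cauchy–Schwarz inequality, $W^zW^{-z}\ge W^2$. Therefore

$$
U(xe^z)+U(xe^{-z})\ge2U(x).
$$

By continuity, $F_x$ is convex for every $x\ne0$.

Put $p_i=x_i\zeta_i$. By (3.2),

$$
F_x(z)-F_x(0)\le\log\sum_ip_ie^{z_i}\le p\cdot z+\tfrac12|z|^2 . \tag{3.3}
$$

The corresponding bound holds around every point, because $F_x(z'+z)=F_{xe^{z'}}(z)$. A convex function with this property has a $1$-Lipschitz gradient, and $\nabla F_x(0)=p$.

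If $|F_x-F_{x'}|\le\eta\le1$ on the unit ball, taking $|z|=\sqrt\eta$ gives $|p(x)-p(x')|\le3\sqrt\eta$. Since $U$ is locally Lipschitz, $p$ is locally Hölder. Finally, concavity, convexity in $z$, homogeneity, and monotonicity under transactions all pass to uniform limits, so the conclusions hold for $V$. □

## 4. MARGINAL PRICES ALONG AN OPTIMAL POLICY

### 4.1. First-Order Conditions

An optimal policy exists, by a standard argument. Under the martingale measure on $\mathcal F_T$, the process $W+\nu\sum\mathcal L_i$ is a nonnegative local martingale. Also $\sum\mathcal M_i\le W+2\sum\mathcal L_i$. The controls at time $T$ therefore have uniformly bounded expectations under this measure.

By the Komlós theorem for increasing processes (Kabanov 1999) and a diagonal argument, convex combinations of a maximizing sequence converge almost surely, at continuity points, to adapted increasing processes. The limit is admissible because the dynamics are linear. It is optimal by concavity and Fatou's lemma, since the bound $EW(t)\le\rho(x)e^{\varepsilon t}$ makes $\log^+W$ uniformly integrable for $e^{-\delta t}dt\otimes P$.

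Fix any optimal policy. We evaluate $U,U_i,G,p,R_i$ at $S(t)$ unless another argument is shown. By dynamic programming,

$$
Y(t)=e^{-\delta t}U(S(t))+\int_0^t\delta e^{-\delta u}\log W(u)\,du
$$

is a martingale with $Y(0)=U(x)$, while for a competing policy it is a supermartingale. The filtration is Brownian, so $Y$ is continuous. Thus (J) applies to every jump of $S$, including one at time zero.

A statement holds *on $\{S_i>0\}$* if it holds from any time $s$ with $S_i(s)>0$ until $S_i$ or its left limit first vanishes. Processes stopped during or at the end of such an interval are frozen at their left limits.

**LEMMA 4.1.** *(i) For $0\le i\le n$, the process*

$$
e^{-\delta t}U_iP_i+\int^t\delta e^{-\delta u}P_iW^{-1}\,du
$$

*is a continuous local martingale on $\{S_i>0\}$.*

*(ii) On $\{S_0>0,S_i>0\}$, the measure $d\mathcal L_i$ is carried by $\{R_i=1+\nu\}$, and $d\mathcal M_i$ is carried by $\{R_i=1\}$.*

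*Proof.* Localize to a bounded interval $[s,\tau)$ on which $S_i$, $P_i$, and $W$ are bounded above and away from zero and the controls are bounded. For (ii), require the same of $S_0$.

(i) Add $\eta$ shares of asset $i$ at time $s$ and keep the same trades before $\tau$. This is admissible for small $\eta$ of either sign. If $Y^\eta$ is the corresponding process, then $(Y^\eta-Y)/|\eta|$ is a supermartingale. Let $\eta\to0$ from each side, using Lemma 3.1 and dominated convergence. The stated process and its negative are both supermartingales, so it is a martingale. It is càdlàg and hence continuous.

(ii) Cancel a fraction $\eta>0$ of the purchases of stock $i$ in $(s,\tau)$. The position changes by $\eta(X_0e_0+X_ie_i)$, where

$$
X_0=(1+\nu)\int d\mathcal L_i,\qquad X_i=-P_i\int P_i^{-1}d\mathcal L_i .
$$

Letting $\eta\to0$ shows that $e^{-\delta t}(U_0X_0+U_iX_i)+\int\delta e^{-\delta u}(X_0+X_i)W^{-1}du$ is a supermartingale. By (i) and integration by parts, it equals a local martingale plus

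$$
\int e^{-\delta u}\big((1+\nu)U_0-U_i\big)\,d\mathcal L_i .
$$

This last process is nondecreasing, so it vanishes. Sales are treated in the same way. □

### 4.2. An Itô Formula

In products with $a$, $\alpha$, or $w$, vectors and matrices are restricted to the indices $1,\dots,n$. We write $|v|_a^2=v\cdot av$.

**LEMMA 4.2.** *Let $g=\delta(U-\log W)\ge0$. Then*

$$
dU=g\,dt+p\cdot dw . \tag{4.1}
$$

*There is a progressively measurable symmetric matrix $N=(N_{il})_{0\le i,l\le n}$ such that, on $\{S_i>0\}$, the martingale part of $dp_i$ is $\sum_{l\ge1}(p_i1_{i=l}-p_ip_l-N_{il})\,dw_l$. For almost every $(t,\omega)$,*

$$
0\le N\le\operatorname{diag}(p)-pp^{T},\qquad g+\tfrac12\operatorname{tr}(aN)\le\alpha\cdot p-\tfrac12|p|_a^2 . \tag{4.2}
$$

*In particular, the rows of $N$ sum to zero.*

The second inequality in (4.2) is a counterpart of the loss decomposition in Jeon, Kim, and Oh (2026a, Cor. 3.1). Short-time increments are also used to identify diffusion coefficients in Jeon, Kim, and Oh (2026b).

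*Proof.* We have $g\ge0$ because the investor may hold only cash. By Lemma 4.1, $p_i=(U_iP_i)\varphi_i$ is a semimartingale on $\{S_i>0\}$. Let $K_{il}$, $l\ge1$, be its Brownian integrands there, and set $K_{il}=0$ when $S_i=0$. Define the column $K_{\cdot0}$ so that the rows of $K$ sum to zero.

Fix $t>0$ outside a Lebesgue null set. Almost surely, $t$ is then a point of differentiability of all the finite variation processes involved and an $L^2$ Lebesgue point of all the integrands. The symbols $o$ and $O$ refer to $h\downarrow0$, in probability. Put $\Delta_h=(0,w(t+h)-w(t))$, and let $p$ and $K$ denote the values at time $t$.

If $\varphi_i(t)=0$, then $\varphi_i'(t)=0$, because $\varphi_i\ge0$. Hence

$$
S(t+h)=S(t)e^{z_h}+o(h),\qquad z_h=\Delta_h+hb, \tag{4.3}
$$

where $b_i=\alpha_i-a_{ii}/2+\varphi_i'(t)/\varphi_i(t)$ if $\varphi_i(t)>0$, and $b_i=0$ otherwise. Here $\alpha_0=a_{00}=0$. Moreover,

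$$
\sup_{u\le h}|p(S(t+u))-p-K\Delta_u|=o(\sqrt h). \tag{4.4}
$$

For coordinates with $S_i(t)>0$, this follows from the semimartingale decomposition. For the others it follows from $p_i\le2S_i/W$.

Let $F=F_{S(t)}$ and

$$
f_h(v)=h^{-1}\big(F(\sqrt h\,v)-F(0)-\sqrt h\,p\cdot v\big).
$$

By (4.3), (4.4), and Lemma 3.1,

$$
\nabla f_h(\Delta_h/\sqrt h)-K\Delta_h/\sqrt h\to0 .
$$

Both $f_h$ and $K$ are $\mathcal F_t$-measurable. The vector $\Delta_h/\sqrt h$ is independent of $\mathcal F_t$ and has a fixed nondegenerate Gaussian law on $\{v_0=0\}$. The maps $\nabla f_h$ are $1$-Lipschitz and invariant under translation by multiples of $(1,\dots,1)$. It follows that $\nabla f_h(v)\to Kv$ locally uniformly on $\mathbb R^{n+1}$, in probability.

A limit of gradients is a gradient, so $K$ is symmetric and $f_h(v)\to\frac12v\cdot Kv$. Convexity and (3.3) give $0\le K\le\operatorname{diag}(p)-pp^T$. Set $N=\operatorname{diag}(p)-pp^T-K$. By (4.3),

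$$
U(S(t+h))-U(S(t))=p\cdot\Delta_h+h\,p\cdot b+\tfrac12\Delta_h\cdot K\Delta_h+o(h). \tag{4.5}
$$

Since $Y$ is a martingale, $U(S)$ is an Itô process with drift $g$. The terms of order $\sqrt h$ in (4.5) identify its integrand as $p$, which proves (4.1). By (4.1) and (4.4), the left side of (4.5) also equals

$$
gh+p\cdot\Delta_h+\int_0^hK\Delta_u\cdot d\Delta_u+o(h)=gh+p\cdot\Delta_h+\tfrac12\Delta_h\cdot K\Delta_h-\tfrac h2\operatorname{tr}(aK)+o(h).
$$

Thus $g=p\cdot b+\frac12\operatorname{tr}(aK)$. The contribution of trading to $p\cdot b$ is $\sum_{i=0}^n\zeta_iP_i\varphi_i'$, where $\zeta$ is a price vector at $S(t)$, and this sum is nonpositive. Substituting $K=\operatorname{diag}(p)-pp^T-N$ gives (4.2). □

### 4.3. A Priori Bounds and Dynamics

From now on we use (2.4). The letters $C,C_1,C_2,\dots$ and the symbol $O$ denote absolute constants and bounds that do not depend on $\varepsilon$. We decrease $\varepsilon$ finitely many times.

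Diagonal dominance gives $a\ge\frac12\operatorname{diag}(d)$. By the Cauchy–Schwarz inequality,

$$
\sum_{i\ge1}|v_i|\le2|v|_a,\qquad \alpha\cdot v\le2\varepsilon|v|_a . \tag{4.6}
$$

Hence (4.2) implies

$$
|p|_a\le4\varepsilon,\qquad g+\tfrac12\operatorname{tr}(aN)\le2\varepsilon^2,\qquad p_0\ge1-8\varepsilon,\qquad N_{00}\le8\varepsilon . \tag{4.7}
$$

The bounds on $p$ hold at all times by right continuity. In particular, $S_0$ stays positive for $t\ge0$, and so do its left limits for $t>0$.

For stocks $i$ and $l$, define

$$
y_i=\frac{S_i}{G},\qquad \gamma_l=p_l+\frac{N_{0l}}{p_0},\qquad v^i_l=\frac{N_{0l}}{p_0}-\frac{N_{il}}{p_i},
$$

the last on $\{S_i>0\}$. We also write $y_i(x)=x_i/G(x)$.

Since $N\ge0$, we have $N_{il}^2\le N_{ii}N_{ll}\le p_ip_l$ and $|N_{0\cdot}|_a^2\le N_{00}\operatorname{tr}(aN)$. With (3.1) and (4.7), this gives

$$
0\le y_i\le1,\qquad y_i/2\le p_i\le4y_i,\qquad|\gamma_i|\le C\sqrt{y_i},\qquad|\gamma|_a\le C\varepsilon . \tag{4.8}
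$$

For the bank vertex we adopt the *convention* $y_0=\gamma_0=1$. Set

$$
D_i=\alpha_i-(a\gamma)_i=\sum_{l=0}^n\theta_{il}\gamma_l-d_i\gamma_i,\qquad \kappa=\frac1{WU_0}\in[1,2].
$$

Lemma 4.1 gives the drifts of $U_0$ and $U_iP_i$. Since $U_i=p_i/S_i$, Lemma 4.2 gives their martingale parts. We obtain

$$
\frac{dU_0}{U_0}=\delta(1-\kappa)\,dt-\gamma\cdot dw,\qquad \frac{d(U_iP_i)}{U_iP_i}=\delta\Big(1-\frac\kappa{R_i}\Big)dt+(v^i+e_i-\gamma)\cdot dw, \tag{4.9}
$$

the second on $\{S_i>0\}$. On this set, Itô's formula and (4.1) yield

$$
dR_i=\big[\delta\kappa(R_i-1)-R_iD_i\big]dt+R_i\,v^i\cdot\big(dw+a(\gamma-e_i)\,dt\big), \tag{4.10}
$$

$$
d\log y_i=(\alpha_i-d_i/2-g)\,dt+(e_i-p)\cdot dw+d\log\varphi_i . \tag{4.11}
$$

## 5. UPPER BOUNDS FOR THE MARGINAL PRICES

For a stock $i$, let

$$
\ell_i=\sup\{y_i(x):x_0x_i>0,\ R_i(x)=1+\nu\},
$$

with $\sup\emptyset=0$. Put $\ell_0=1$ and $\bar\ell_l=\max\{\ell_i:k(i)\ge l\}$. By Lemma 4.1 and (J), a purchase of stock $i$ always leaves $y_i\le\ell_i$.

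We shall change measure so that $w$ acquires a bounded drift $\beta$. The new measure is defined on each $\mathcal F_T$ by Girsanov's theorem. Expectations up to an unbounded stopping time $\tau$ are understood as limits of expectations up to $\tau\wedge T$.

**LEMMA 5.1.** *Suppose that $w$ has drift $\beta$ under $Q$, with $(e_i-p)\cdot\beta\le d_i/100$. For every $\lambda\ge0$ and every stopping time $\tau$,*

$$
E^Q\int_0^\tau e^{-\lambda t}\sqrt{y_i}\,dt\le\frac{10}{d_i}\sqrt{y_i(x)}+4\sqrt{\ell_i}\;E^Q\int_0^\tau e^{-\lambda t}dt .
$$

*Proof.* Apart from trades, $\log y_i$ has drift at most $-0.48\,d_i$ and variance rate at most $1.1\,d_i$. Take $\ell>\ell_i$. Let $\chi(y)=\sqrt y-2\sqrt\ell+\ell/\sqrt y$ for $y\ge\ell$, and $\chi(y)=0$ otherwise. This function is nondecreasing, has a Lipschitz derivative, and satisfies $0\le\chi(y)\le\sqrt y$. No trade increases $\chi(y_i)$.

When $y_i>\ell$, the drift of $\chi(y_i)$ is at most

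$$
-0.24\,d_i\Big(\sqrt{y_i}-\frac\ell{\sqrt{y_i}}\Big)+\frac{1.1}8d_i\Big(\sqrt{y_i}+\frac\ell{\sqrt{y_i}}\Big)\le-\frac{d_i}{10}\big(\sqrt{y_i}-4\sqrt\ell\big).
$$

The final bound also holds when $y_i\le\ell$, where the drift is zero. Apply Itô's formula to $e^{-\lambda t}\chi(y_i)$ and let $\ell\downarrow\ell_i$. □

The drift of $R_j$ in (4.10) contains the term $d_j\gamma_j$, whose sign is unknown. The following change of measure supplies a term that dominates its negative part.

**LEMMA 5.2.** *Let $j$ be any stock, and let $\widehat Q$ give $w$ the drift $\beta=a(e_j-\gamma)-\frac14d_je_j$. Then Lemma 5.1 applies to every stock adjacent to $j$. On $\{S_j>0\}$ and apart from trades, $\log y_j$ has drift at least $d_j/5$ and variance rate at most $2d_j$. The drift of $R_j$ is at least*

$$
\delta(R_j-1)+\tfrac14d_jy_j-C_1\sum_{l=0}^n\theta_{jl}\sqrt{y_l}. \tag{5.1}
$$

*Proof.* By (4.7) and (4.8), $(e_j-p)\cdot\beta=\frac34d_j+O(\varepsilon d_j)$. For an adjacent stock $i$, we have $(e_i-p)\cdot\beta=O(\varepsilon d_i)$. With (4.11), this proves the first two assertions.

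By (4.10), the drift of $R_j$ is

$$
\delta\kappa(R_j-1)+R_jd_j\big(\gamma_j-\tfrac14v_j^j\big)-R_j\sum_l\theta_{jl}\gamma_l .
$$

Using $|N_{0j}|\le(N_{00}N_{jj})^{1/2}$ and completing the square, we find

$$
\gamma_j-\tfrac14v^j_j=p_j+\frac{3N_{0j}}{4p_0}+\frac{N_{jj}}{4p_j}\ge p_j\Big(1-\frac{9N_{00}}{16p_0^2}\Big)\ge\frac{p_j}2 .
$$

Now (4.8) gives (5.1). □

**PROPOSITION 5.3.** *For every stock $j$ and every $x$ with $x_0x_j>0$,*

$$
R_j(x)-1\le\frac1{d_j}+\sqrt{\bar\ell_{k(j)-1}}\;\min\Big\{\frac1\delta,\ \frac{\log(1/y_j(x))}{d_j}\Big\}. \tag{5.2}
$$

*Along every optimal policy,*

$$
d_jp_j\le C\varepsilon\qquad\text{for all }t\ge0 . \tag{5.3}
$$

*Proof.* We may assume $R_j(x)>1$. Follow an optimal policy from $x$. By (J), the initial trade does not sell stock $j$ and does not change $R_j$. Let $\tau$ be the first time at which $S_j=0$ or $R_j=1$.

There is no sale of stock $j$ before $\tau$, so $S_j(\tau^-)>0$ on $\{\tau<\infty\}$. By Lemma 4.1 and (J), $R_j(\tau^-)=1$ there. Since $y_j\le1$, Lemma 5.2 gives

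$$
E^{\widehat Q}\tau\le5\,d_j^{-1}\log(1/y_j(x)).
$$

Apply (5.1) to the bounded process $e^{-\delta t}(R_j-1)$, and then use Lemma 5.1:

$$
R_j(x)-1\le C_1\sum_l\theta_{jl}E^{\widehat Q}\int_0^\tau e^{-\delta t}\sqrt{y_l}\,dt\le C_1\varepsilon\Big[\frac{40}{d_j}+4\sqrt{\bar\ell_{k(j)-1}}\,\min\{\delta^{-1},E^{\widehat Q}\tau\}\Big].
$$

The term $l=0$ is covered by the convention $y_0=\ell_0=1$. This proves (5.2) when $40C_1\varepsilon\le1$.

For (5.3), set

$$
C_2=13e^{10}C_1,\qquad h=\frac{C_2\varepsilon}{d_j},\qquad z=\log\frac{y_j}h,\qquad \psi(z)=\frac{C_1\varepsilon}{d_j}\big(\max(-z,0)\big)^2 .
$$

Purchases do not increase $\psi(z)$. Before $\tau$, the drift of $R_j-1-\psi(z)$ under $\widehat Q$ is at least

$$
\varepsilon\Big[\tfrac14C_2e^z-C_1-C_1\big(2-\tfrac25|z|\big)1_{z<0}\Big].
$$

This is positive both for $z\le-10$ and for $z>-10$. The process is therefore a submartingale. It is bounded above, and it is nonpositive at $\tau^-$. Hence $R_j(x)-1\le\psi(\log(y_j(x)/h))$.

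Consequently $R_j(x)=1$ whenever $x_0>0$ and $y_j(x)\ge h$. Suppose that an optimal policy had $y_j>h$ at some time, with positive probability. By right continuity, $R_j$ would be constant on an interval on which its drift (5.1) is strictly positive. This is impossible, so $y_j\le h$, and (5.3) follows from (4.8). □

## 6. PROPAGATION OF THE HEDGING DEMAND

In this section the policy is optimal either in the full market or in the market with one stock deleted. In the second case we keep the whole Brownian motion $w$, as (F2) permits, and set the holding of the deleted stock to zero. Its coordinates of $p$, $y$, and $\gamma$ then vanish, as do its row and column of $N$. The arguments of Sections 3–5 apply unchanged to the stocks that are traded.

For any stock $j$, traded or not, let $Q_j$ give $w$ the drift $a(e_j-\gamma)$. We write $E^t_j$ and $E^t$ for conditional expectation given $\mathcal F_t$ under $Q_j$ and $P$. Integrals without limits are time integrals over $[t,t+T]$.

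We need a neighbor $i$ of $j$ to contribute positively to $D_j$. We have no pointwise sign for $\gamma_i$, but an energy estimate gives a sign on average.

**LEMMA 6.1.** *If $i$ and $j$ are adjacent stocks, then for all $t,T\ge0$,*

$$
E_j^t\int\gamma_i\ \ge\ \frac15E^t_j\int y_i-C-Cd_j\,E_j^t\int\sqrt{y_j}.
$$

*Proof.* We may assume that $i$ is traded. Both $\gamma_i$ and $y_i$ vanish when $S_i=0$. On $\{S_i>0\}$, write $R=R_i$ and $v=v^i$. Since the rows of $N$ sum to zero,

$$
\frac{N_{0i}}{p_i}=\frac{N_{00}}{p_0}+\sum_{l\ge1}v_l .
$$

By (4.6)–(4.8), it follows that

$$
\gamma_i\ge p_i(1-4|v|_a)\ge\tfrac14y_i-32\,y_i|v|_a^2, \tag{6.1}
$$

and that $|\gamma_i|\le Cp_i(1+|v|_a)$. With (5.3), the latter bound gives $|D_i|\le C\varepsilon(1+|v|_a)$.

Consider $\Phi=y_i(R-1)^2\in[0,1]$, with $\Phi=0$ when $S_i=0$. Purchases do not decrease $\Phi$. Sales occur only where $R=1$, so they do not change it.

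Under $Q_j$ and apart from trades, (4.11) shows that $y_i$ has drift $\mu y_i$, where

$$
\mu=D_i-g-\theta_{ij}-(ap)_i-(ap)_j+\tfrac12|p|_a^2+p\cdot a\gamma .
$$

By (5.3), every coordinate of $ap$ is $O(\varepsilon)$. Hence $|\mu|\le C\varepsilon(1+|v|_a)$.

By (4.10), the drift of $\Phi$ is

$$
y_i\Big\{R^2|v|_a^2+(\mu+2\delta\kappa)(R-1)^2+2R(R-1)\big[v\cdot a(e_j-p)-D_i\big]\Big\}.
$$

Here the term $v\cdot ae_i$ in the drift of $R$ has cancelled against the covariation of $y_i$ with $(R-1)^2$. Next,

$$
v\cdot a(e_j-p)=d_jv_j+O(\varepsilon|v|_a),\qquad y_i|v_j|\le C(|N_{0j}|+|N_{ij}|)\le C\sqrt{y_j}.
$$

The drift of $\Phi$ is therefore at least

$$
\tfrac12y_i|v|_a^2-C\varepsilon y_i-Cd_j\sqrt{y_j}.
$$

For $\eta>0$, apply Tanaka's formula to $(\Phi-\eta)^+$. This process vanishes when $y_i\le\eta$, so on each path only finitely many intervals of $\{S_i>0\}$ contribute. The local time and trading terms are nonnegative. We obtain

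$$
\tfrac12E^t_j\int1_{\Phi>\eta}\,y_i|v|_a^2\le1+C\varepsilon E_j^t\int y_i+Cd_jE^t_j\int\sqrt{y_j}.
$$

The quadratic variation of $R$ does not charge $\{R=1\}$, so $v=0$ almost everywhere on that set. Let $\eta\downarrow0$ and insert the result in (6.1). For small $\varepsilon$, this proves the lemma. □

The return on stock $j$ relative to the portfolio, and the accumulated demand from its neighbors, are measured by

$$
\Theta_j=\frac{P_j(t+T)}{P_j(t)}\cdot\frac{G(S(t))}{G(S(t+T))},\qquad I_j(t,T)=E_j^t\int\sum_{l=0}^n\theta_{jl}y_l .
$$

We use the following *modified policy*. At time $t$, liquidate a fraction $\eta$ of every holding and invest the proceeds in stock $j$. This buys at least $\eta G(S(t))/4$ worth of the stock. Sell it at time $t+T$. Meanwhile, manage the rest of the portfolio by the original policy scaled by $1-\eta$.

During this period wealth is at least $(1-\eta)W$. By superadditivity, the final value of $G$ is multiplied by at least $1-\eta+\eta\Theta_j/4$. So the modification changes $e^{\delta t}E^tY(t+T)$ by at least

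$$
(1-e^{-\delta T})\log(1-\eta)+e^{-\delta T}E^t\log\big(1-\eta+\eta\Theta_j/4\big). \tag{6.2}
$$

**LEMMA 6.2.** *There are absolute constants $C_3,C_4\ge1$ with the following property. Suppose that $\delta T\le1$ and $I_j(t,T)\ge C_4$ almost surely. If $j$ is deleted, then $E^t\Theta_j\ge8$. If $j$ is traded, then*

$$
E^t_j\int\sqrt{y_j}\ \ge\ \frac1{C_3d_j}. \tag{6.3}
$$

*Proof.* By (4.9), the ratio of the values of $U_0P_j$ at times $t+T$ and $t$ is the conditional density of $Q_j$ multiplied by $\exp\int(\delta(1-\kappa)+D_j)$. Since $\frac12\le U_0G\le2$, this ratio is at most $4\Theta_j$. Jensen's inequality, Lemma 6.1, and (4.8) give

$$
\log E^t\Theta_j\ge E_j^t\int D_j-1-\log4\ge\tfrac15I_j(t,T)-C_3-C_3d_jE_j^t\int\sqrt{y_j}.
$$

Take $C_4=5(C_3+4)$. If $j$ is deleted, then $y_j=0$ and $E^t\Theta_j\ge e^4$.

If $j$ is traded, optimality makes (6.2) nonpositive. Dividing by $\eta$ and letting $\eta\downarrow0$ gives $E^t\Theta_j\le4e^{\delta T}<e^3$, and (6.3) follows. □

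**PROPOSITION 6.3.** *Let $j$ have depth $k$, and suppose that all other stocks are traded. There is a time $T\ge1$, depending only on the network, such that $I_j(t,T)\ge C_4$ for all $t$ whenever $\delta T\le1$. For every sufficiently large absolute constant $C_6$,*

$$
C_6d_jT\le\exp_{k-1}(C_4C_6d^*/\theta_*). \tag{6.4}
$$

*Proof.* Let $0,j_1,\dots,j_k=j$ be a shortest path. We construct increasing times $T_l$ such that $I_{j_l}(t,T_l)\ge C_4$ for all $t$ whenever $\delta T_l\le1$. Since $y_0=1$, we can take $T_1=C_4/\theta_*$.

Suppose that $T_l$ has been constructed, with $l<k$. Write $i=j_l$, $i'=j_{l+1}$, and

$$
X=T_l^{-1}\int_t^{t+T_l}y_i\,du\in[0,1].
$$

By (6.3) and Jensen's inequality, $E_i^tX\ge(C_3d_iT_l)^{-2}$.

The drifts of $w$ under $Q_i$ and $Q_{i'}$ differ by the constant $a(e_i-e_{i'})$. So the conditional density of $Q_i$ with respect to $Q_{i'}$ over this interval has second moment $\exp(|e_i-e_{i'}|_a^2T_l)\le e^{6d_iT_l}$. By the Cauchy–Schwarz inequality,

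$$
E_{i'}^tX\ge E^t_{i'}X^2\ge e^{-6d_iT_l}(E_i^tX)^2\ge e^{-C_5d_iT_l}.
$$

This holds for every $t$. Summing over consecutive intervals, we may take

$$
T_{l+1}=T_l\big\lceil C_4\theta_*^{-1}e^{C_5d_iT_l}\big\rceil\le2T_l^2e^{C_5d_iT_l}.
$$

Put $s_l=C_6d_{j_l}T_l$. Since $d_{i'}\le4d_i$, we have $s_{l+1}\le e^{s_l}$ when $C_6$ is large enough. Also $s_1\le C_4C_6d^*/\theta_*$. Take $T=T_k$. □

## 7. PASSAGE TO THE ERGODIC PROBLEM

*Proof of Theorem 2.1.* Let $T$ be given by Proposition 6.3. Fix $C_6$ large enough for that proposition and for the estimates below, and put $C_0=C_4C_6$. Then $C_6d_jT\le B$.

We first iterate (5.2). Let $m\le l\le k-1$ and $k(i)\ge l$. Then $1/d_i\le\nu/8$. If $R_i(x)=1+\nu$, inequality (5.2) forces

$$
\sqrt{\bar\ell_{l-1}}\,\log(1/y_i(x))\ge\nu\underline d_m/2 .
$$

Hence the numbers $u_l=\bar\ell_l^{-1/2}\in[1,\infty]$ satisfy $u_l\ge\exp(\nu\underline d_mu_{l-1}/4)$. This gives $u_{k-1}\ge A$. Returning to (5.2), we obtain, for every $\delta>0$ and every $x$ with $x_0x_j>0$,

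$$
R_j^\delta(x)-1\le\frac\nu8+\frac1A\min\Big\{\frac1\delta,\ \frac\nu8\log\frac1{y_j(x)}\Big\}. \tag{7.1}
$$

(a) If $\delta\ge3/(\nu A)$, then (7.1) gives $R_j^\delta\le1+\nu/2$. By (J), $\varphi_j$ has no upward jump. By Lemma 4.1, it does not increase while it is positive. So it is nonincreasing.

If $\delta\le1/B$, then $\delta T\le1$. By Proposition 6.3, inequality (6.3) holds with $t=0$. Since $Q_j$ and $P$ are equivalent on $\mathcal F_T$, stock $j$ is held with positive probability.

(b) *Upper bound.* Suppose that $x_0>0$ and $x_j\ge e^{-A}\rho(x)$. Then $y_j(x)\ge e^{-3A}$, and (7.1) gives $R_j^\delta(x)\le1+\nu/2$ for every $\delta$. By (3.1), the derivative of $V^\delta$ in the direction $\xi_j$ is at least $\nu/(4\rho)$ at all such points.

Now let $x$ be any position with $x_j>e^{-A}\rho(x)$. For a small $s>0$ that does not depend on $\delta$,

$$
V^\delta(x+s\xi_j)-V^\delta(x)\ge\frac{s\nu}{8\rho(x)}.
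$$

This inequality passes to $V$, so $x\notin\mathsf B_j(V)$.

*Lower bound.* Let $\delta\le1/B$ and start from $e_0$. Put $X=T^{-1}\int_0^T\sqrt{y_j}\,dt\in[0,1]$. Since $|e_j-\gamma|_a^2\le2d_j$, the density of $Q_j$ on $\mathcal F_T$ has second moment at most $e^{2d_jT}$. Lemma 5.1 with $Q=P$, the Cauchy–Schwarz inequality, and (6.3) give

$$
4\sqrt{\ell_j}\ge EX\ge e^{-2d_jT}(C_3d_jT)^{-2}.
$$

Thus $\ell_j>e^{-B}$. Since $y_j(x)\le x_j/\rho(x)$, there is a position $x^\delta$ with

$$
\rho(x^\delta)=1,\qquad x^\delta_j\ge e^{-B},\qquad V^\delta(x^\delta+x_j^\delta\xi_j)=V^\delta(x^\delta).
$$

Let $\delta\to0$ along the sequence defining $V$, and let $\bar x$ be a limit point of $x^\delta$. Uniform convergence gives $\bar x\in\mathsf B_j(V)$, and $\bar x_j\ge e^{-B}$.

At $x=\bar x+\frac12\bar x_j\xi_j$, both $x_0$ and $x_j$ are positive and $R_j^V(x)=1+\nu$. Together with (a), this proves the last assertion of (b).

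(c) Let $\widetilde V^\delta$ be the value function, on $\{x_j=0\}$, of the market with stock $j$ deleted.

*Upper bound.* Take $\delta=3/(\nu A)$. By (a), an optimal policy from $e_0$ never holds stock $j$. Hence $V^\delta(e_0)=\widetilde V^\delta(e_0)$. Applying (2.2) to both markets gives $\pi-\pi^{(j)}\le\delta\nu=3/A$.

*Lower bound.* Let $\delta T\le1$. Follow an optimal policy of the deleted market from any $x$ with $x_j=0$, and take $t=0$. By Proposition 6.3 and Lemma 6.2, $E\Theta_j\ge8$. By (4.1),

$$
\log\Theta_j=\int_0^T(\alpha_j-d_j/2-g)\,dt+\int_0^T(e_j-p)\cdot dw,
$$

so $E\Theta_j^2\le\Lambda:=e^{2d_jT}$. The variable $Z=\Theta_j/4-1$ therefore satisfies $Z\ge-1$, $EZ\ge1$, and $EZ^2\le\Lambda$.

Take $\eta=1/(2\Lambda)$. Since $\log(1+u)\ge u-u^2$ for $u\ge-\frac12$,

$$
E\log(1+\eta Z)\ge\frac1{4\Lambda}.
$$

Set $\sigma_\delta=\inf_{x_j=0}(V^\delta-\widetilde V^\delta)$. The modified policy of Section 6 is admissible in the full market, and it returns to $\{x_j=0\}$ at time $T$. Dynamic programming and (6.2) give

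$$
V^\delta(x)-\widetilde V^\delta(x)\ge-(1-e^{-\delta T})\log2+e^{-\delta T}\Big(\frac1{4\Lambda}+\sigma_\delta\Big).
$$

Taking the infimum over $x$, we get

$$
(1-e^{-\delta T})(\sigma_\delta+\log2)\ge\frac{e^{-\delta T}}{4\Lambda}.
$$

By (F3), $\delta\sigma_\delta\to\pi-\pi^{(j)}$ as $\delta\to0$. Therefore

$$
\pi-\pi^{(j)}\ge\frac{e^{-2d_jT}}{4T}\ge e^{-B}. \qquad\square
$$

## REFERENCES

AKIAN, M., A. SULEM, and M. I. TAKSAR (2001): Dynamic Optimization of Long-Term Growth Rate for a Portfolio with Transaction Costs and Logarithmic Utility, *Math. Finance* 11(2), 153–188.

CHEN, X., and M. DAI (2013): Characterization of Optimal Strategy for Multiasset Investment and Consumption with Transaction Costs, *SIAM J. Financial Math.* 4, 857–883.

CHEN, X., and S. QIAN (2026): Regularity of Concave Singular Control Value Functions; preprint, arXiv:2609.23028.

CVITANIĆ, J., and I. KARATZAS (1996): Hedging and Portfolio Optimization under Transaction Costs: A Martingale Approach, *Math. Finance* 6, 133–165.

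DAI, M., and F. YI (2009): Finite-Horizon Optimal Investment with Transaction Costs: A Parabolic Double Obstacle Problem, *J. Diff. Eq.* 246, 1445–1469.

JEON, J., T. KIM, and J. OH (2026a): Long Horizon Portfolio Choice with Two Illiquid Stocks under CRRA Utility; preprint, arXiv:2612.21561.

JEON, J., T. KIM, and J. OH (2026b): Optimal Consumption and Trading with CRRA Utility and Proportional Costs on Two Stocks; preprint, arXiv:2612.21309.

KABANOV, YU. M. (1999): Hedging and Liquidation under Transaction Costs in Currency Markets, *Finance Stoch.* 3, 237–248.

KALLSEN, J., and J. MUHLE-KARBE (2010): On Using Shadow Prices in Portfolio Optimization with Transaction Costs, *Ann. Appl. Prob.* 20, 1341–1358.

KARATZAS, I., and S. E. SHREVE (1984): Connections between Optimal Stopping and Singular Stochastic Control I. Monotone Follower Problems, *SIAM J. Control Optim.* 22, 856–877.

LIU, H., and M. LOEWENSTEIN (2002): Optimal Portfolio Selection with Transaction Costs and Finite Horizons, *Rev. Financial Stud.* 15, 805–835.

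POSSAMAÏ, D., H. M. SONER, and N. TOUZI (2015): Homogenization and Asymptotics for Small Transaction Costs: The Multidimensional Case, *Comm. Partial Diff. Eqs.* 40, 2005–2046.

TAKSAR, M., M. J. KLASS, and D. ASSAF (1988): A Diffusion Model for Optimal Portfolio Selection in the Presence of Brokerage Fees, *Math. Operations Res.* 13, 277–294.
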